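# Harmless, Not Noetherian: Exactly When a Generator's Own Outputs Cost Nothing

Claude

*Autonomous unpublished manuscript*

## Abstract

A generator that must stay outside the span of everything said can be ruined by its own earlier outputs. Anonymous (2026) ruled this out for locally Noetherian spans and transferred the classical characterizations of language generation to them, in the limit for countable classes only. We determine exactly which spans admit the transfer, and we remove countability. Every span has a canonical zone of *harmless* outputs, which grows with the sample. The transfer holds in the limit if and only if no infinite sequence is novel and outside this zone at every step. Finite witnesses then characterize generation for classes of every cardinality. Non-uniform generation has two further exact conditions, one for countable classes and one for all classes. The three conditions are distinct, and each is strictly weaker than local Noetherianity. For consequence modulo a theory, the limit transfer holds exactly when only finitely many completions fail to be finitely axiomatizable over it. For general spans no comparable criterion exists: under propositional consequence, or a suitable union of countably many matroids, the countable classes generatable in the limit form a set that is neither analytic nor coanalytic.

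## 1 Introduction

A generator that asserts "it is raining" and is then shown "it is not raining" has a contradiction on record. If new means not implied by the record, it will never be new again. Sentences about algebraically closed fields can contradict one another just as easily, yet there, as we shall see, a careful generator loses nothing by having its own words counted. This paper explains the difference.

Kleinberg & Mullainathan (2024) asked a generator to produce, eventually, unseen strings of an unknown language. Anonymous (2026) strengthened "unseen" to "outside the span of the examples and earlier outputs", and replaced finite sets by sets with a *finite core*. Their Theorem 4.1 settles uniform generation for every span. Their transfer theorem for the other two levels (Theorem 5.2) is a characterization when the span is locally Noetherian and, in the limit, the class is countable. They show that the hypothesis on the span cannot simply be dropped, and also that it is not necessary.

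**The exact hypothesis.** Call a string *risky* after a sample if it gives a finite core to some set that contains the sample and had none. Local Noetherianity says that no string is ever risky. The transfer needs only that the generator cannot be forced to take a risk. Table 1 lists the resulting conditions.

*Table 1: The spans for which each criterion characterizes generation, with own outputs counted.*

| level | classes | criterion | Anonymous (2026): sufficient | here: necessary and sufficient |
|---|---|---|---|---|
| limit | countable | no language has a finite core | locally Noetherian | tame (Theorem 4.1) |
| limit | all | core witnesses | left open | tame (Theorem 4.1) |
| non-uniform | countable | core chain | locally Noetherian | bounded (Theorem 5.1) |
| non-uniform | all | core chain | locally Noetherian | hereditarily bounded (Theorem 5.1) |

**Explosion need not hurt.** In classical logic one sentence spans everything, so local Noetherianity holds only when no language can be generated at all. Our conditions become counts of the completions of the background theory (Theorem 6.1), and algebraically closed fields satisfy all three.

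**Past the boundary.** For general spans, poisoning lets countable classes simulate every infinite game with a $\mathbf\Pi^0_3$ payoff (Theorem 7.1). Together these results address the three open problems of Anonymous (2026):

1. Growing regions of bets do not characterize generation (Example 7.2).
2. Countably many matroids can be as hard as any span (Theorem 7.1).
3. Cores do extend finite witnesses to uncountable classes, for exactly the tame spans (Theorem 4.1).

**Related work.** Spans, cores, poisoning and the idea of confining bets to a region are due to Anonymous (2026). Our lower bound in the limit abstracts their explosion example, and our generator extends their treatment of master keys. Li et al. (2026b) characterize plain generation for arbitrary classes by finite witnesses, and Proposition 4.2 adapts their normalization argument. Mansouri et al. (2026) give witness characterizations for stable and certifiable generation. Chains of classes and the selection of a level come from Raman et al. (2025), and locking sequences from Blum & Blum (1975). Metric novelty (Li et al., 2026a) is measured against the examples alone. Under replay (Racca et al., 2026), outputs do harm by returning as examples, a different mechanism.

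## 2 Model

### 2.1 Generation against a span

We use the model of Anonymous (2026). Let $\mathbb N=\{1,2,\dots\}$, let $\mathcal X=\{\xi_1,\xi_2,\dots\}$ be countably infinite, and put $\mathcal X_j=\{\xi_1,\dots,\xi_j\}$. A *language* is an infinite subset of $\mathcal X$, and a *class* is a set of languages. A *span* is a monotone map $\Psi$ on subsets of $\mathcal X$ with $E\subseteq\Psi(E)$.

A *generator* is a map $G:\mathcal X^*\to\mathcal X$. On a stream $x_1,x_2,\dots$ in a target $K$ it outputs $\hat x_t=G(x_{1:t})$. The *sample* is $S_t=\{x_1,\dots,x_t\}$ and the *history* is $E_t=S_t\cup\{\hat x_1,\dots,\hat x_{t-1}\}$. Round $t$ *succeeds* if $\hat x_t\in K\setminus\Psi(E_t)$. The *examples-only* game uses $\Psi(S_t)$ instead, and is no harder.

A class is generatable *in the limit* if one generator succeeds at all but finitely many rounds of every complete enumeration of every member. It is generatable *non-uniformly* if, for one generator, each member $K$ has a threshold $d(K)$ such that every round with $|S_t|\ge d(K)$ succeeds on every stream in $K$. Such a generator also succeeds in the limit.

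### 2.2 Cores, chains and witnesses

A *finite core* of $A$ is a finite $C\subseteq A$ with $A\subseteq\Psi(C)$. A set without one is *coreless*, and is necessarily infinite. Adding finitely many strings to a set with a finite core gives a set with a finite core. The span is *locally Noetherian* if no coreless set lies in the span of a finite set.

An infinite sequence $O=(o_n)$ *escapes over* a finite set $S$ if $o_n\notin\Psi(S\cup o_{<n})$ for all $n$, where $o_{<n}=\{o_1,\dots,o_{n-1}\}$. Its terms are distinct, and we identify it with its set of terms. We use three facts freely:

- Every coreless $A\supseteq S$ contains such a sequence, by greedy choice.
- Every infinite subsequence escapes over every subset of $S$.
- Every infinite subset of $S\cup O$ is coreless, since each of its finite subsets lies in $S\cup o_{<n}$ for all large $n$.

A finite $S$ is *consistent* with $\mathcal H$ if some member contains it. Its *safe zone* $\langle S\rangle_{\mathcal H}$ is then the intersection of those members. The *core dimension* of $\mathcal H$ is the supremum of $|S|$ over consistent $S$ whose safe zone has a finite core, or $0$ if there is none. A *core chain* for $\mathcal H$ is an increasing sequence of classes of finite core dimension with union $\mathcal H$.

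**Definition 2.1 (Core witnesses).** Assign to each $K\in\mathcal H$ a finite $T(K)\subseteq K$. Call $K$ *active* at a finite $S$ if $T(K)\subseteq S\subseteq K$. Let $Z_T(S)$ be the intersection of the active languages, or $\emptyset$ if there is none. The sets $T(K)$ are *core witnesses* if $Z_T(S)$ is coreless whenever some language is active at $S$.

For the identity span this is the condition of Li et al. (2026b).

## 3 One principle: harmless or fatal

The *harmless zone* of a finite set $S$ is
$$P(S)=\{y\in\mathcal X:\ A\cup\{y\}\text{ is coreless for every coreless }A\supseteq S\}.$$
Strings outside it are *risky after* $S$. The zone depends on the span alone, and clearly $S\subseteq P(S)\subseteq P(S')$ for $S\subseteq S'$.

**Lemma 3.1 (Harmless or fatal).** *Let $S$ and $B\subseteq P(S)$ be finite.*

*(a) (Harmless strings combine.) If $A\supseteq S$ is coreless, so is $A\cup B$. In particular $A\not\subseteq\Psi(B)$.*

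*(b) (Showing them removes no risk.) $P(S\cup B)=P(S)$.*

*(c) (Every risk has a victim.) If $y\notin P(S)$, there is a language $V=C\cup W$ such that $C\supseteq S$ is finite, $W$ escapes over $C$, and $W\subseteq\Psi(C\cup\{y\})$. Call any such $V$ a victim of $(S,y)$. A generator that succeeds on a victim in the limit never outputs $y$ while its sample is contained in $S$.*

*(d) The span is locally Noetherian if and only if $P(\emptyset)=\mathcal X$.*

*Proof idea.* The definition ranges over all coreless sets, so it applies again to $A\cup\{y\}$. This reduces poisoning by finite sets to a property of single strings. Proof in Appendix A. □

Given any rule $S\mapsto Z(S)\subseteq\mathcal X$, the *cautious generator* outputs the first string of
$$\big(Z(S_t)\cap P(S_t)\big)\setminus\Psi(E_t),$$
and repeats $x_t$ if this set is empty. It maintains $E_t\subseteq P(S_t)$. By (a), its history therefore never spans a coreless set containing the sample.

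## 4 The limit, for classes of any size

A *gamble* is an infinite sequence with $o_n\notin\Psi(o_{<n})\cup P(o_{<n})$ for every $n$: each term is both novel and risky. A span is *tame* if it has no gamble.

**Theorem 4.1 (Exact transfer in the limit).** *For every span the following are equivalent.*

*(i) The span is tame.*

*(ii) A class of any cardinality is generatable in the limit if and only if it has core witnesses.*

*(iii) A countable class is generatable in the limit if and only if all its languages are coreless.*

*Proof idea.* Under tameness, each target has a finite part after which all its novel strings are harmless, so caution eventually costs nothing. Conversely, a gamble and its victims form a countable class in which any success on the gamble, shown in order, ruins a victim. Proof in Appendix B. □

The necessity of witnesses needs no hypothesis on the span.

**Proposition 4.2 (Examples only).** *For every span, a class is generatable in the limit in the examples-only game if and only if it has core witnesses. A countable class has them if and only if all its languages are coreless.*

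So the tame spans are exactly those for which counting own outputs never changes the answer in the limit.

## 5 Non-uniform generation: traps

A non-uniform generator cannot wait for particular examples. A *trap* of size $|S|$ is a pair $(S,A)$ with $A$ coreless, $S\subseteq A$ finite, and
$$A\cap P(S)\subseteq\Psi(S).$$
There remain novel strings in $A$, but all are risky. The span is *bounded* if, for each coreless $K$, the traps $(S,K)$ have bounded size. It is *hereditarily bounded* if, for each coreless $K$, the traps $(S,A)$ with $A\subseteq K$ have bounded size. Both bounds may depend on $K$.

**Theorem 5.1 (Exact non-uniform transfer).** *The equivalence "$\mathcal H$ is non-uniformly generatable if and only if it has a core chain" holds*

*(a) for all countable classes if and only if the span is bounded;*

*(b) for all classes if and only if the span is hereditarily bounded.*

*Proof idea.* If the harmless part of a coreless safe zone has a finite core, adding that core to the sample produces a trap. Bounds on traps therefore let the cautious generator succeed. For the converse in (b), we assemble disjoint traps into uncountably many languages, so that the generator cannot answer inside one trap by betting on another. Proof in Appendix C. □

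## 6 Logic, and the hierarchy

Let $\mathcal X$ be the sentences of a countable propositional or first-order language, let $\Gamma$ be a consistent theory, and put $\Psi_\Gamma(E)=\{\varphi:\Gamma\cup E\models\varphi\}$. Let $\ell(\Gamma)$ be the number of complete consistent extensions of $\Gamma$ that are not finitely axiomatizable over $\Gamma$.

**Theorem 6.1 (Counting completions).** *The span $\Psi_\Gamma$ is*

- *locally Noetherian if and only if $\ell(\Gamma)=0$, in which case no set is coreless;*
- *bounded, equivalently hereditarily bounded, if and only if $\ell(\Gamma)\le1$;*
- *tame if and only if $\ell(\Gamma)$ is finite.*

The theory of algebraically closed fields has one completion for each characteristic, and only characteristic zero needs infinitely many further axioms (Marker, 2002). So $\ell=1$, and every row of Table 1 holds despite explosion.

**Theorem 6.2 (Strict hierarchy).** *For every span,*
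$$\text{locally Noetherian}\Rightarrow\text{hereditarily bounded}\Rightarrow\text{bounded}\Rightarrow\text{tame}.$$
*No implication reverses, even among finitary closure operators.*

*Proof idea for both theorems.* A sentence is risky exactly when it excludes a surviving completion that is not finitely axiomatizable over $\Gamma$. Theories with $\ell=1$ and $\ell=2$ give two of the separations, and a direct construction gives the third. Proofs in Appendix D. □

## 7 Beyond tame spans: infinite games

In a *divergence game*, players I and II alternately choose $c_1,d_1,c_2,d_2,\dots\in\mathbb N$. A colouring $\chi$ assigns a number in $\mathbb N$ to every *position* $u_n=(c_1,d_1,\dots,c_n,d_n)$, and II wins if $\chi(u_n)\to\infty$. This is a standard presentation of games with $\mathbf\Pi^0_3$ payoff.

Represent a nonempty countable class as a list of languages, repetitions allowed, in the product space $(2^{\mathcal X})^{\mathbb N}$. A criterion of the form "there exist regions, witnesses or other countable data satisfying a Borel condition" defines an analytic set of lists.

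**Theorem 7.1 (No analytic criterion).** *Let $\Psi$ be classical consequence on propositional formulas in infinitely many variables.*

*(a) The set of countable classes generatable in the limit and the set of colourings won by II reduce continuously to each other. In particular, the former is neither analytic nor coanalytic.*

*(b) The set of non-uniformly generatable countable classes is complete analytic.*

*Both statements also hold for a suitable union of countably many finitary matroid closures. The upper bounds hold for every span, and the hard instances have only coreless languages.*

*Proof idea.* Languages that would otherwise be poisoned force the outputs to record a legal play. The adversary controls the order of its examples, and so makes the moves of I. Proof in Appendix E. □

Anonymous (2026, Appendix F.7) ask whether generation of a countable class is equivalent to the existence of regions $Q(S)$ with the following property. They increase with $S$, and once $S$ is large enough inside the target $K$,
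$$L\cap Q(S)\not\subseteq\Psi(E)$$
for every member $L$ with $S\subseteq L\subseteq K$ and every finite $E\subseteq S\cup Q(S)$. This criterion is analytic, so the answer is no. There is also a small counterexample.

**Example 7.2 (No growing regions).** Take disjoint infinite sets $L=\{\alpha_i\}$, $L'=\{\beta_i\}$ and $W_1,W_2,\dots$. Let $\Psi(E)$ add $W_n$ to $E$ whenever $E$ contains some $\alpha_i$ and $\beta_j$ with $i,j>n$. The class consisting of $L$, $L'$ and all $M_n=\{\alpha_i,\beta_i:i\le n\}\cup W_n$ is generatable in the limit, but has no such regions (Appendix E.4).

## 8 Discussion

Whether a generator's own outputs can matter is decided by the harmless zone of the span. In the limit the obstruction is a gamble, and at the non-uniform level it is a supply of ever larger traps. All our results concern deterministic generators with no computability requirement. For spans that are not tame we give no combinatorial test for individual classes, and Theorem 7.1 limits what such a test could be.

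**Open problems.** (1) Which complexities between those of Theorems 4.1 and 7.1 occur for a fixed span? (2) How does the boundary move if a randomized generator may fail with small probability?

## A The principle

*Proof of Lemma 3.1.* (a) Add the strings of $B$ one at a time. Each intermediate set is coreless and contains $S$, so the next is coreless too. If $A\subseteq\Psi(B)$, then $B$ would be a finite core of $A\cup B$.

(b) Let $y\in P(S\cup B)$ and let $A\supseteq S$ be coreless. By (a), $A\cup B$ is coreless, hence so is $A\cup B\cup\{y\}$. Removing finitely many strings keeps a set coreless, so $A\cup\{y\}$ is coreless. Thus $y\in P(S)$. The reverse inclusion is monotonicity.

(c) Take a coreless $A\supseteq S$ and a finite core $C'$ of $A\cup\{y\}$. Put $C=S\cup(C'\cap A)$, so that $A\subseteq\Psi(C\cup\{y\})$, and let $W\subseteq A$ escape over $C$. This gives a victim.

Now let $V=C\cup W$ be any victim, and suppose $G$ outputs $y$ after a prefix inside $S$. Extend that prefix to a complete enumeration of $V$. Once $C$ and $y$ are in the history, it spans $V$, and no round succeeds.

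(d) If the span is locally Noetherian and $A\cup\{y\}$ has a finite core, then $A$ lies in the span of a finite set and is not coreless. So $P(\emptyset)=\mathcal X$. The converse is (a) with $S=\emptyset$. □

## B The limit

### B.1 Proposition 4.2: examples only

*Sufficiency.* On a complete enumeration of $K$, eventually $K$ is active. Then $S_t\subseteq Z_T(S_t)\subseteq K$ and $Z_T(S_t)$ is coreless. Output a string of $Z_T(S_t)\setminus\Psi(S_t)$.

*Necessity: removing the order.* We adapt the argument of Li et al. (2026b, Theorem 3.1). Let $G$ succeed on $\mathcal H$. Fix an enumeration of $\mathcal X^*$, and write $c(\sigma)$ for the set of entries of a word $\sigma$. For any $A\subseteq\mathcal X$, let $\sigma_0^A$ be the empty word. Let $\sigma_j^A$ be the first proper extension $\sigma$ of $\sigma^A_{j-1}$ with
$$A\cap\mathcal X_j\subseteq c(\sigma)\subseteq A,\qquad G(\sigma)\notin A\setminus\Psi(c(\sigma)),\tag{1}$$
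stopping if there is none. For finite $S$, take the last defined $\sigma_j^S$ with $j\le|S|$ and append a listing of $S$. Call the result $\rho(S)$, and put $g(S)=G(\rho(S))$.

For $K\in\mathcal H$ the sequence ends at some $\sigma_m^K$. Otherwise its union would enumerate $K$ with infinitely many failures. Choose $N>m$ such that $|K\cap\mathcal X_N|>m$, and such that $\mathcal X_N$ contains $c(\sigma)\cup\{G(\sigma)\}$ for the finitely many words $\sigma$ that come no later than one of $\sigma_1^K,\dots,\sigma_m^K$. Put $T(K)=K\cap\mathcal X_N$.

Let $K$ be active at $S$. Then $S$ and $K$ agree on $\mathcal X_N$. For these words and $j\le m$, test (1) therefore gives the same answer for $S$ as for $K$. By induction $\sigma_j^S=\sigma_j^K$ for $j\le m$. So $\rho(S)$ properly extends $\sigma_m^K$, and $K\cap\mathcal X_{m+1}\subseteq c(\rho(S))=S\subseteq K$. Since $\sigma^K_{m+1}$ is undefined,
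$$g(S)\in K\setminus\Psi(S).\tag{2}$$

*Necessity: the intersection is coreless.* Suppose some language is active at $S$ and $Z_T(S)$ has a finite core $C$. Every language active at $S$ is active at $S\cup C$. By (2), $g(S\cup C)$ lies in $Z_T(S)\setminus\Psi(C)$, which is empty. This is a contradiction.

*Countable classes.* If $K$ has a finite core $C$, then for any assignment $T$ the set $C$ is a core of $Z_T(T(K)\cup C)$. So there are no core witnesses.

Conversely, let $L_1,L_2,\dots$ be coreless. We use the witness form of the critical languages of Kleinberg & Mullainathan (2024), as in Li et al. (2026b). Choose $T(L_i)$ of size at least $i$, containing a string of $L_i\setminus L_j$ for each $j<i$ where one exists. At any $S$ only finitely many languages are active. The last of them is contained in the others, so it equals $Z_T(S)$. □

### B.2 Theorem 4.1: exact transfer

*(i)⇒(ii).* Necessity of witnesses follows from Proposition 4.2. For sufficiency, let $T$ be core witnesses and run the cautious generator with $Z=Z_T$.

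Fix $K\in\mathcal H$. Choose $o_n\in K\setminus(\Psi(o_{<n})\cup P(o_{<n}))$ for as long as possible. By tameness this stops, at a finite $F\subseteq K$ with
$$K\subseteq\Psi(F)\cup P(F).$$
On a complete enumeration of $K$, eventually $S_t\supseteq T(K)\cup F$. Then $Z_T(S_t)$ is coreless, contains $S_t$ and lies in $K$. Since $E_t\subseteq P(S_t)$, Lemma 3.1(a) gives $y\in Z_T(S_t)\setminus\Psi(E_t)$. As $y\in K\setminus\Psi(F)$, we have $y\in P(F)\subseteq P(S_t)$. So the generator has a candidate, and every candidate is a success.

*(ii)⇒(iii).* This is the second sentence of Proposition 4.2.

*(iii)⇒(i).* Suppose $O=(o_n)$ is a gamble, and let $V_n$ be a victim of $(o_{<n},o_n)$. The languages $O,V_1,V_2,\dots$ are coreless, so some $G$ generates them all in the limit. On the stream $o_1,o_2,\dots$ it succeeds at some round $t$, necessarily with an output $o_n$ where $n>t$. Its sample then lies in $o_{<n}$, contradicting Lemma 3.1(c). □

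## C Non-uniform generation: Theorem 5.1

### C.1 Chains are always necessary

This step is from Anonymous (2026, Theorem 5.2(b)). Given a non-uniform generator, put $\mathcal H_n=\{K:d(K)\le n\}$. Suppose $S$ is consistent with $\mathcal H_n$, $|S|\ge n$, and $\langle S\rangle_{\mathcal H_n}$ has a finite core $C$. The output after a listing of $S\cup C$ must succeed for every member of $\mathcal H_n$ containing $S$. So it lies in $\langle S\rangle_{\mathcal H_n}\setminus\Psi(C)=\emptyset$, which is absurd.

Core dimension also cannot increase on passing to a subclass $\mathcal H'\subseteq\mathcal H$. Indeed, a finite core $C$ of $\langle S\rangle_{\mathcal H'}$ satisfies $C\subseteq\langle S\cup C\rangle_{\mathcal H}\subseteq\langle S\rangle_{\mathcal H'}\subseteq\Psi(C)$.

### C.2 Bounded traps suffice

Let $\mathcal H$ have a core chain.

- In (b), call the chain $(\mathcal H_n)$ and let $D_n$ be the core dimension of $\mathcal H_n$.
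- In (a), list the class and use $\mathcal H_n=\{L_1,\dots,L_n\}$ instead, which is a core chain by C.1. Let $D_n$ bound its core dimension and the size of every trap $(S,A)$ in which $A$ is an intersection of members of $\mathcal H_n$. There are finitely many such $A$, so a finite $D_n$ exists.

Let $n(S)$ be the largest $n\le|S|$ with $D_n<|S|$. Put $Z(S)=\langle S\rangle_{\mathcal H_{n(S)}}$, or $\emptyset$ when this is undefined, and run the cautious generator.

Let $K\in\mathcal H_m$, and let the sample $S\subseteq K$ have size greater than $\max(m,D_m)$. In (b), require also that $|S|$ exceed the bound on traps inside $K$. This bound exists because $K$ is coreless: a finite core of $K$ would be a core of the $\mathcal H_m$-safe zone of every sample in $K$ containing it, and such samples have unbounded size.

Now $n(S)\ge m$ and $|S|>D_{n(S)}$, so $Z=Z(S)$ is coreless and $S\subseteq Z\subseteq K$. If $Z\cap P(S)$ had a finite core $C$, Lemma 3.1(b) would give
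$$Z\cap P(S\cup C)=Z\cap P(S)\subseteq\Psi(S\cup C).$$
Then $(S\cup C,Z)$ would be a trap of size at least $|S|$, which is excluded in both cases. So $Z\cap P(S)$ is coreless and contains $S$. By Lemma 3.1(a) the history does not span it, and the round succeeds.

### C.3 Boundedness is necessary in (a)

Let $(S_n,K)$ be traps with $|S_n|\ge n$. Each $y\in K\setminus\Psi(S_n)$ is risky after $S_n$. Form the countable class consisting of $K$ and one victim of each such pair $(S_n,y)$.

An intersection of members is either $K$ or a subset of a victim, so it is finite or coreless. In a finite subclass, a sample whose safe zone has a finite core therefore lies in one of finitely many finite sets. Hence the class has a core chain.

A non-uniform generator, shown $S_n$ with $n\ge d(K)$, must output a string of $K\setminus\Psi(S_n)$. This contradicts Lemma 3.1(c).

### C.4 Hereditary boundedness is necessary in (b)

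*Ingredients.* Let $K$ be coreless, with traps $(S_m^*,A_m)$ such that $A_m\subseteq K$ and $|S^*_m|\ge m$. Let $O_m^*\subseteq A_m$ escape over $S_m^*$. Every $y\in O_m^*$ is risky after $S_m^*$. Choose a victim for each of these countably many pairs, and list the victims as $C_j\cup W_j^*$, $j\in\mathbb N$.

Also choose
$$r_j\in K\setminus\Psi\big((K\cap\mathcal X_j)\cup r_{<j}\big)\qquad(j\in\mathbb N).$$
The $r_j$ are distinct. Every subset of $K$ containing infinitely many of them is coreless, because each finite subset of $K$ lies in $\mathcal X_j$ for all large $j$.

*Making them disjoint.* Proceed in stages, using finitely many strings at each stage and no string twice. At stage $n$, choose $\mu(n)$ such that $S^*_{\mu(n)}$ has $n$ unused strings, and let these form $S_n$. Then, for each $j\le n$:

- put an unused string of $O^*_{\mu(j)}$ into $O_j$;
- put an unused string of $W_j^*$ into $W_j$;
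- for each $i<j$, put an unused term of $(r_1,r_2,\dots)$ into $R_{i,j}$.

The resulting sets are pairwise disjoint, and all except the $S_n$ are infinite.

*The class.* Take the languages $V_j=C_j\cup W_j$, which are still victims of the same pairs, together with
$$K_I=\bigcup_{n\in I}(S_n\cup O_n)\ \cup\bigcup_{i<j,\ i,j\in I}R_{i,j}\qquad(\emptyset\ne I\subseteq\mathbb N).$$
Each $K_I$ is coreless. For $I=\{n\}$ this holds because $O_n$ escapes over $S_n$. For larger $I$ it holds because $K_I\subseteq K$ contains some $R_{i,j}$.

*It has a core chain.* Let $\mathcal H_j$ consist of all $K_I$ and of $V_1,\dots,V_j$, and let $S\neq\emptyset$ be consistent with it.

- If only languages $K_I$ contain $S$, its safe zone is $K_J$, where $J$ collects the indices of the pieces that $S$ meets. This is coreless.
- If some $K_I$ and some $V_i$ contain $S$, then $S\subseteq C_i$.
- If only victims contain $S$, its safe zone is one of finitely many sets, each finite or coreless.

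So $\mathcal H_j$ has finite core dimension.

*It is not non-uniformly generatable.* Suppose it is, and let $g_n$ be the output after a listing of $S_n$. By Lemma 3.1(c), $g_n\notin O_n$. So there is an index $f(n)\ne n$ such that, for every $I$,
$$g_n\in K_I\setminus S_n\ \Longrightarrow\ f(n)\in I.$$
Indeed, if $g_n\in K_{\mathbb N}\setminus S_n$, take an index other than $n$ of the piece containing it. Otherwise take $n+1$.

There is an infinite $I$ with $f(I)\cap I=\emptyset$. If $f$ has an infinite fibre, take that fibre. If not, choose elements one at a time, avoiding the finitely many images and preimages of those already chosen.

For every $n\in I$, the output $g_n$ fails for the target $K_I$ after $n$ distinct examples. So $K_I$ has no threshold. □

## D Logic and the hierarchy

### D.1 Theorem 6.1: counting completions

Let $\Omega$ be the Stone space of completions of $\Gamma$, and let $[A]$ be the closed set of those containing $A$. Then $\varphi\in\Psi_\Gamma(A)$ if and only if $[A]\subseteq[\varphi]$, and $\ell=\ell(\Gamma)$ counts the non-isolated points. By compactness, $A$ has a finite core if and only if $[A]$ is open. In particular, if $A$ is coreless then $[A]$ contains a non-isolated point.

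*Risk.* We claim that $y$ is risky after $S$ if and only if $[S]\setminus[y]$ contains a non-isolated point. If $p$ is such a point, then $p$, as a set of sentences, is coreless and contains $S$, while $[p\cup\{y\}]=\emptyset$ is open. If there is no such point and $A\supseteq S$, then $[A]\setminus[y]$ consists of isolated points and is open. So $[A]$ is open whenever $[A\cup\{y\}]$ is, and $y$ is harmless.

*Local Noetherianity.* If $\ell=0$, no set is coreless. Otherwise a contradiction is risky after $\emptyset$, and Lemma 3.1(d) applies.

*Traps.* If $\ell=1$, every coreless $A$ is contained in the unique non-isolated completion. No string of $A$ is then risky, so there are no traps.

If $p\ne q$ are non-isolated, let $A$ consist of the valid sentences and those in $p\setminus q$. Conjoining any sentence of $p$ with a fixed one in $p\setminus q$ shows that $[A]=\{p\}$, so $A$ is coreless. For each finite set $S$ of valid sentences, all of $p\setminus q$ is risky after $S$. Thus $(S,A)$ is a trap, and the span is not bounded.

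*Gambles.* Each term of a gamble removes a further non-isolated point, so a gamble forces $\ell$ to be infinite. Conversely, suppose $[S]$ contains infinitely many non-isolated points. Take a sentence separating two of them, and let $y$ be that sentence or its negation, whichever retains infinitely many. Then $y$ is novel and risky after $S$. Iterating from $S=\emptyset$ gives a gamble. □

### D.2 Theorem 6.2: strict hierarchy

*Implications.* A locally Noetherian span has $P(S)=\mathcal X$ for all $S$, and hence no traps. The second implication is immediate. If $O$ is a gamble, then $O\cap P(o_{<n})=o_{<n}$, so $(o_{<n},O)$ is a trap for every $n$. This proves the third.

*First and third separations.* Apply Theorem 6.1 to algebraically closed fields, where $\ell=1$, and to the same theory with one unconstrained propositional letter added, where $\ell=2$.

*Second separation.* Let $\mathcal X=D\sqcup O\sqcup W$ with all three parts infinite. Put $\Psi(E)=E\cup W$ if $E$ meets $O$, and $\Psi(E)=E$ otherwise. This is a finitary closure operator.

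A set $A$ is coreless exactly when $A\cap(D\cup O)$ is infinite, or $A$ is infinite and misses $O$. Hence $P(S)=\mathcal X$ if $S$ meets $O$. If $S$ misses $O$, then $P(S)=D\cup W$, since adding any string of $O$ gives $S\cup W$ a finite core.

A trap $(S,A)$ must therefore have $S=A\setminus O$, so the span is bounded. But $\mathcal X$ is coreless, and $(S,S\cup O)$ is a trap for every finite $S\subseteq D$. So the span is not hereditarily bounded. □

## E Infinite games

### E.1 The construction

*Signals and tokens.* Write $|u|=n$ for a position $u=(c_1,d_1,\dots,c_n,d_n)$. For $k\ge1$, *block* $k$ consists of

- *signals* $a(k,n,c)$, for $n,c\in\mathbb N$, of *depth* $n$;
- *tokens* $b(k,u,j)$, for positions $u$ and $j\in\mathbb N$, of depth $|u|$ and *type* $(k,u)$.

Block $0$ consists of tokens $b(0,\varepsilon,j)$ at the empty position. Let $U$ be the union of the blocks. A set $S$ *licenses* $b(k,u,j)$ if it contains $a(k,m,c_m)$ for every $m\le|u|$, where $c_m$ is read from $u$.

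For $E\subseteq U$, let $\Phi(E)$ be $E$ together with every token $b(k,u,j)$ for which one of the following holds:

- **(R1)** $E$ contains a signal of depth 1 in a block above $k$.
- **(R2)** $E$ contains a token of type $(k,u)$ and a signal of block $k$ and depth $|u|+1$.

The rules add no signals, and add only whole types of tokens. So $\Phi$ is a finitary closure operator.

*Guards.* Let $S\subseteq U$ be finite and $B\subseteq U\setminus\Phi(S)$. The pair $(S,B)$ is *forbidden* if $B$ consists of

- **(F1)** one signal; or
- **(F2)** one token not licensed by $S$; or
- **(F3)** two tokens of one block, neither of whose positions is a prefix of the other.

For each forbidden pair take a new countably infinite set $W_{S,B}$, and call the language $M_{S,B}=S\cup W_{S,B}$ a *guard*. The universe $\mathcal X$ is the disjoint union of $U$ and all the $W_{S,B}$.

*Two spans.* The first is the finitary closure operator
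$$\Psi_1(E)=E\cup\Phi(E\cap U)\cup\bigcup\{W_{S,B}:B\subseteq\Phi(E\cap U)\}.$$
For the second, recall that the matroid whose only circuit is the finite set $C$ has closure $E\mapsto E\cup\{y\in C:C\setminus\{y\}\subseteq E\}$. Let $\Psi_2$ be the union of these closures over the following countably many circuits:

- $\{a(k',1,c),\,b(k,u,j)\}$ with $k'>k$;
- $\{a(k,|u|+1,c),\,b(k,u,j),\,b(k,u,j')\}$ with $j\ne j'$;
- $B\cup\{w\}$ with $w\in W_{S,B}$.

Directly from the definitions, both spans have these properties:

- **(S1)** $\Phi(E\cap U)\subseteq\Psi(E)$. If $E\subseteq U$, every token of $\Psi(E)$ lies in $\Phi(E)$.
- **(S2)** A string of $W_{S,B}\setminus E$ lies in $\Psi(E)$ if $B\subseteq E$, and only if $B\subseteq\Phi(E\cap U)$.

Until the passage to propositional logic, $\Psi$ is either of them.

### E.2 Strategies and generators

Given a strategy $\tau$ for II, let $G_\tau$ output a string outside the history, chosen by the first rule that applies.

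1. If an example lies in some $W_{S,B}$, choose from the first such set seen.
2. If no signal of depth 1 has been seen, choose from block 0.
3. Otherwise, let $k$ be the highest block in which a signal of depth 1 has been seen. Let $n$ be largest such that signals of block $k$ have been seen at all depths $1,\dots,n$, and let $a(k,m,c_m)$ be the first one seen at depth $m$. Choose a token of type $(k,u)$, where $u$ results from answering $c_1,\dots,c_n$ by $\tau$.

**Lemma E.1 (Playing a strategy).** *On streams in $U$, every output of $G_\tau$ is a novel token. On a guard $M_{S,B}$, it succeeds with threshold $|S|+1$.*

*Proof.* All signals in the history are examples. In rules 2 and 3, neither (R1) nor (R2) therefore applies to the chosen token, and (S1) gives novelty.

On $M_{S,B}$, let $Y$ be the set of tokens output before the first example from $W_{S,B}$. These tokens are licensed by $S$, and within each block their positions are prefixes of one another. By (R1) and (R2), every string of $\Phi(S\cup Y)\setminus\Phi(S)$ is a token of the same type as a member of $Y$. This set therefore contains no $B$ of the forms (F1)–(F3). As $B$ misses $\Phi(S)$, we get $B\not\subseteq\Phi(S\cup Y)$. By (S2), all later outputs are novel strings of $W_{S,B}$. □

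**Lemma E.2 (Extracting a play).** *Let $U'\subseteq U$ contain all signals, and let $G$ generate $U'$ and all guards in the limit. There are a word $\sigma$ over $U'$ and a block $k\ge1$, above those occurring in $\sigma$, with the following property. Present*
$$\sigma,\ a(k,1,c_1),\ \phi_1,\ a(k,2,c_2),\ \phi_2,\ \dots,$$
*where each $\phi_n$ is a finite word of strings of $U'$ of block $k$ and depth less than $n$. Then the output $y_n$ that answers the displayed $a(k,n,c_n)$ is a token of $U'$ of type $(k,u_n)$, where $u_0=\varepsilon$ and $u_n=(u_{n-1},c_n,d_n)$ for some $d_n$.*

*Proof. Locking.* There is a word $\sigma$ over $U'$ such that $G$ succeeds for $U'$ at the end of every proper extension of $\sigma$ over $U'$. Otherwise, alternating failing extensions with the successive strings of $U'$ would give a complete enumeration with infinitely many failures. Fix such a $\sigma$, and $k$ above its blocks.

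*Guards bind.* When the sample is $S\subseteq U$, the outputs so far, including the current one, contain no $B$ with $(S,B)$ forbidden. If they did, we could continue with an enumeration of $M_{S,B}$, and by (S2) every later history would span that guard.

*Induction on $n$.* Let $S$ be the sample when $y_n$ is output. It has no string in a block above $k$. In block $k$ it consists of the signals $a(k,m,c_m)$ for $m\le n$ and of strings of depth at most $n-2$.

By locking, $y_n$ lies in $U'$ and is novel, so it is outside $\Phi(S)$. By (F1) it is a token, and by (R1) its block is at least $k$. By (F2) it is licensed, so its block is $k$ and its position $u$ has $1\le|u|\le n$. This settles $n=1$.

Let $n\ge2$. Then $y_{n-1}\notin\Phi(S)$, since $S$ has no token of its type and no signal in a higher block. By (F3), one of $u$ and $u_{n-1}$ is a prefix of the other. If $|u|=m<n$, then $u=u_m$. The history contains $y_m$ and $a(k,m+1,c_{m+1})$, so (R2) contradicts novelty. Hence $|u|=n$ and $u$ extends $u_{n-1}$. Its last move of I is $c_n$, because no other is licensed. □

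### E.3 Theorem 7.1: no analytic criterion

*From games to classes.* Given $\chi$, let $\mathcal H_\chi$ consist of $U$, all guards, and the languages
$$K_{k,i,F}=F\cup\{\text{signals of block }k\}\cup\{b(k,u,j):\chi(u)\ge i\},$$
where $k,i\ge1$ and $F$ is a finite subset of blocks $0,\dots,k$. Membership of a string in a listed language depends on at most one value of $\chi$, so the map $\chi\mapsto\mathcal H_\chi$ is continuous.

Suppose $\tau$ wins for II. By Lemma E.1, $G_\tau$ succeeds on $U$ and on the guards. On a complete enumeration of $K_{k,i,F}$ it eventually stays in block $k$, and its positions are prefixes of one play consistent with $\tau$, with lengths tending to infinity. Their colours are eventually at least $i$, so it succeeds there too.

Conversely, let $G$ generate $\mathcal H_\chi$ in the limit, and apply Lemma E.2 with $U'=U$. Player II answers $c_n$ by presenting $a(k,n,c_n)$ and playing the resulting $d_n$. It then presents a word $\phi_n$ listing those strings of $\mathcal X_n$ of block $k$ and depth less than $n$ that are signals, or tokens whose position has colour greater than $\chi(u_n)$.

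Suppose a play of this strategy has $\liminf_n\chi(u_n)=i<\infty$. The stream then contains every signal of block $k$ and every token of that block with colour greater than $i$. It contains only finitely many other strings, since $\chi(u_n)<i$ only finitely often. So it is a complete enumeration of some $K_{k,i+1,F}$. Infinitely many of the distinct tokens $y_n$ have colour $i$, and all but finitely many of these lie outside that language. This contradicts the success of $G$. So the strategy wins.

*Neither analytic nor coanalytic.* The set of trees $\Theta\subseteq\mathbb N^*$ with an infinite branch is complete analytic (Kechris, 1995, Theorem 27.1). Colour $u_n$ by $n$ if $(d_1,\dots,d_n)\in\Theta$, and by $1$ otherwise. Then II wins exactly when $\Theta$ has an infinite branch. Alternatively, colour $u_n$ by $1$ if $(c_1,\dots,c_n)\in\Theta$, and by $n$ otherwise. Then II wins exactly when it has none. So both a complete analytic set and its complement reduce continuously to generatability in the limit.

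*From classes to games, for any span.* Given a list $(L_i)$, let I play examples and II play outputs. Say that $i$ *fires* at round $n$ if the round is not a success for $L_i$ and
$$L_i\cap\mathcal X_m\subseteq S_n\subseteq L_i,$$
where $m$ counts the earlier firings of $i$ and $\mathcal X_0=\emptyset$. Then $i$ fires infinitely often exactly when the stream completely enumerates $L_i$ and infinitely many rounds fail for it. Colour the position by the least $i\le n$ that fires, or by $n$ if there is none. This colouring depends continuously on the list. It tends to infinity exactly when each index fires finitely often, so the winning strategies of II are the successful generators. This proves (a) for $\Psi_1$ and $\Psi_2$.

*Part (b).* For any span, success of a given generator with given thresholds on a given list is a closed condition. Non-uniform generatability is its projection, and is therefore analytic.

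For hardness, let $U_\Theta$ consist of all signals, block 0, and the tokens whose positions have $(d_1,\dots,d_n)\in\Theta$. Take the class consisting of $U_\Theta$ and the guards. If $\Theta$ has an infinite branch, let $\tau$ follow it. By Lemma E.1, $G_\tau$ is a non-uniform generator. Conversely, given such a generator, Lemma E.2 with $U'=U_\Theta$, all $c_n=1$ and all $\phi_n$ empty yields an infinite branch.

*The languages are coreless.* For guards this follows from (S2), since $B\not\subseteq\Phi(S)$. Every other language used lies in $U$ and contains signals of every depth, whereas a finite subset of $U$ spans signals of only finitely many depths.

*Passing to propositional logic.* Since $\Psi_1$ is finitary, its closed sets form a nonempty closed subset $\mathcal F$ of the Cantor space $2^{\mathcal X}$. There is a continuous retraction $r:2^{\mathcal X}\to\mathcal F$ (Kechris, 1995, Proposition 2.8).

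View $2^{\mathcal X}$ as the assignments to variables $p_x$, $x\in\mathcal X$. The clopen set $\{v:x\in r(v)\}$ is the set of models of a formula $\theta(x)$. Appending the final conjunct $p_x\vee\neg p_x$ makes $\theta$ injective. Since $r$ is onto $\mathcal F$,
$$\theta(E)\models\theta(y)\iff\text{every closed set containing }E\text{ contains }y\iff y\in\Psi_1(E).$$
A generator for $\mathcal H$ therefore gives one for $\theta(\mathcal H)$ at the same level. Conversely, given a generator for $\theta(\mathcal H)$, replace each output outside $\theta(\mathcal X)$ by the latest example. This only shrinks histories and preserves every success, so it gives a generator for $\mathcal H$. Both hardness reductions thus carry over to classical consequence, and the languages remain coreless. □

### E.4 Example 7.2: no growing regions

*The generator.* While all examples lie in $L$, output unused strings of $L$, and likewise for $L'$. Once an example lies in some $W_n$, output unused strings of $W_n$. In any other case repeat an example.

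This succeeds on $L$ and $L'$. On $M_n$, it bets in at most one of $L$ and $L'$, namely the one containing the first example. The history never contains both some $\alpha_i$ and some $\beta_j$ with $i,j>n$, so unused strings of $W_n$ remain novel.

*No regions.* Suppose regions $Q$ exist, and take large enough samples $S\subseteq L$ and $S'\subseteq L'$. The set $L\cap Q(S)$ is infinite, since otherwise it could itself serve as $E$. So is $L'\cap Q(S')$.

Choose $n$ with $S\cup S'\subseteq M_n$, and a large enough sample $S''\subseteq M_n$ containing $M_n\setminus W_n$. Since the regions increase, $Q(S'')$ contains some $\alpha_i$ and $\beta_j$ with $i,j>n$. Then $E=S''\cup\{\alpha_i,\beta_j\}$ spans all of $M_n$, a contradiction. □
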